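# A Nearly Tight Quadratic Clearance Law for Highly Agile Robots among Acceleration-Bounded Humans

Claude

*Autonomous unpublished manuscript*

## Abstract

Safety filters for robots among people usually impose one barrier per human, and they lose their guarantee when several humans close in at once. We ask how much room a guarantee requires, whatever the controller. The robot and $M$ humans are double integrators in dimension $d\ge2$ with keep-out distance $D$. The humans have bounded and otherwise arbitrary accelerations, and no speed limits are imposed. If the acceleration bound of the robot exceeds that of the humans by a very large absolute factor, a radius $O(DM^2)$ suffices. A robot and humans that start at rest at this distance from each other can be kept apart forever, with the robot confined to a ball of the same radius. Conversely, for every fixed finite ratio of the bounds and all large $M$, a radius $DM^2/(\log M)^{O(1)}$ is necessary, both as initial distance and as room to maneuver. For large ratios the required radius is therefore $DM^{2+o(1)}$ in every fixed dimension. Some condition on the ratio is needed, since in the plane the exponent grows without bound as the ratio tends to one. We also show that no centrally symmetric barrier on relative states, applied to each human separately, is valid against two humans.

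## 1 Introduction

Mobile robots and drones share warehouses and hospitals with people whose motion they cannot predict. A common model treats each person as a double integrator with an unknown, bounded acceleration. The robot then enforces one control barrier function (CBF) per person, typically the braking barrier of Wang et al. (2017).

Wu et al. (2026) follow this model in OntoCBF and identify where it breaks. Once all constraints are present and no braking capability is overestimated, safety is lost only after constraints conflict. In their simulated warehouse, 20–70% of the episodes still contain a violation, and the conflicts arise mostly when humans close in on a robot. They list verified certificates among the next steps. This raises a question that comes before the design of any certificate. How far away must $M$ humans be, and how much room must the robot have, for safety to be guaranteed at all?

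A natural guess comes from walls. Standing side by side, $M$ humans enclose a ball of radius about $DM^{1/(d-1)}$, which suggests linear growth on a floor and much slower growth in space. We show that this guess is wrong. A path with bounded acceleration is close to a parabola at most times and on most time scales. Humans can exploit this by spreading their attempts over time, and a ball of radius $R$ has a natural time scale of order $\sqrt R$. The result is a quadratic law that does not depend on the dimension.

We make the following contributions, all for adversarial humans without speed limits. Here $\bar a$ and $\bar a_h>0$ are the acceleration bounds of the robot and of the humans.

1. Proposition 4 shows that two humans defeat every centrally symmetric pairwise barrier on relative states, however large $\bar a$ is.
2. Theorem 5 gives a controller that is safe forever within radius $O(DM^2)$ when $\bar a\ge s_0\bar a_h$. It starts from any state in which the $k$-th most imminent human is a time of order $k$ away, for every $k$. The constant $s_0$ is independent of $M$ and $d$. We do not optimize it, and the proof gives $s_0=2\cdot10^{32}$.
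3. Theorem 7 shows that, for every fixed ratio $\bar a/\bar a_h$ and large $M$, no controller improves on $DM^2$ by more than a power of $\log M$.
4. Proposition 9 shows that in the plane the quadratic law fails when the ratio is close to one.

## 2 Related Work

**Conflicts in safety filters.** Wang et al. (2017) note that their quadratic program may become infeasible, and Wu et al. (2026) prove that three robots can be doomed while all their braking barriers are positive. Sah and Keshavan (2026) test joint feasibility at a given state, and Sah et al. (2026) make geometric certificates robust to maneuvering obstacles. Backup controllers restore feasibility once a safe fallback is known (Chen et al., 2021), and Theorem 5 supplies such a fallback against many humans. De Sa and Ames (2026) give topological obstructions to CBFs, whereas Proposition 4 rests on symmetry.

**Evasion from many pursuers.** Chernous'ko (1976) proved that a faster evader with first-order dynamics avoids finitely many pursuers. Abrahamsen et al. (2020) and Ibragimov and Tursunaliev (2026) give later results of this kind, and Gusyatnikov (1976) and Chikrii and Prokopovich (1994) treat players with inertia. These works establish that evasion is possible. For first-order motion on a planar grid, Balister et al. (2017) bound the number of cops that a very fast robber can evade, and Gillott (2025) improves their bounds. To our knowledge, no earlier work determines the growth exponent for players with inertia (Table 1).

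*Table 1: Related results on avoiding many opponents.*

| Line of work | Dynamics | Type of result |
|---|---|---|
| Wang et al. (2017), Wu et al. (2026) | second order | safety while the filter is feasible |
| Chernous'ko (1976), Abrahamsen et al. (2020) | first order | some positive distance can be kept |
| Balister et al. (2017), Gillott (2025) | first order, planar grid | bounds on the number of cops |
| **This paper** | second order, $d\ge2$ | exponent exactly 2 for large ratios |

**Borrowed tools.** Detours nested inside detours appear in Chernous'ko (1976), and Balister et al. (2017) combine them with counts of pursuers at each scale. We use the local lemma of Erdős and Lovász (1975), the covering argument behind the Hardy–Littlewood maximal inequality, and the zero-effort miss coordinates of pursuit games (Ho et al., 1965). That a function with a bounded derivative is nearly polynomial at most places and scales is a principle of Littlewood–Paley theory (Dorronsoro, 1985; Jones, 1990). We prove the discrete form that we need.

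## 3 Problem Setting

**Entities and dynamics.** A robot at $p\in\mathbb R^d$, $d\ge2$, and humans at $q_1,\dots,q_M\in\mathbb R^d$ obey

$$\ddot p=u,\quad \|u\|\le\bar a,\qquad \ddot q_i=w_i,\quad\|w_i\|\le\bar a_h,$$

with measurable inputs and $0<\bar a_h\le\bar a$. As in the definition of joint validity of Wu et al. (2026), nothing else restricts the humans. They may coordinate, reach any speed and pass through each other. We write $x_i=p-q_i$. A *violation* is a time at which $\|x_i\|<D$ for some $i$.

Our upper bound applies to every input set that contains the ball of radius $\bar a$, and our lower bounds to every input set contained in it. Theorems 5 and 7 thus cover boxes, with their inradius and circumradius, respectively.

**Strategies.** A strategy has a sampling period. At each sampling instant it chooses, from the history of all states, the input of the robot for the next period. It is *safe* from an initial state if no admissible human inputs lead to a violation.

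**Definition 1 (Clearance radius).** $R(M)$ is the infimum of the radii $R$ with the following property. Whenever the robot starts at rest at the origin and the $M$ humans start at rest at distance at least $R$ from it, some safe strategy keeps $\|p(t)\|\le R$ for all $t\ge0$. If no radius has this property, $R(M)=\infty$.

For moving humans we measure proximity in time.

**Definition 2 (Headway).** The headway of human $i$ is

$$\tau_i(t)=\min_{s\in\mathbb R}\ \max\Big\{|s|,\ \sqrt{2\|x_i(t)+s\dot x_i(t)\|/\bar a}\Big\}.\tag{1}$$

We write $\tau_{(1)}\le\dots\le\tau_{(M)}$ for the sorted headways.

Thus $\tau_i\le\tau$ if the straight-line relative motion, followed forward or backward for at most a time $\tau$, comes within $\bar a\tau^2/2$ of the origin. At zero relative velocity, $\tau_i=\sqrt{2\|x_i\|/\bar a}$.

**Objective.** We seek the growth of $R(M)$ for fixed $d$ and $\bar a/\bar a_h$, together with an explicit set of safe initial states and a controller that attains this growth.

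## 4 Stacking Evasive Maneuvers into a Safe Controller

The controller has three parts. A base motion prevents any human from staying close for long. Maneuvers get out of the way of most humans at once. A stack lets later maneuvers interrupt earlier ones to deal with the humans that remain.

### 4.1 Units and base motion

Fix the constants

$$\eta=10^{-32},\qquad \Lambda=6\cdot10^{6},\qquad K=6\cdot10^{22},\qquad s_0=2/\eta,$$

so that $(\Lambda/K)^2=\eta$. Suppose that $\bar a\ge s_0\bar a_h$. We measure time in units of $\Delta=\sqrt{s_0D/\bar a}$ and length in units of $s_0D/2$. Then $\bar a=2$, $\bar a_h\le\eta$ and $D=\eta$. The sampling instants are the integers.

Let $\omega=1/(\Lambda M)$. The *base motion* runs back and forth along one arch of a cycloid in a fixed coordinate plane,

$$\gamma(t)=\omega^{-2}\,(1-\cos\omega t,\ \omega t-\sin\omega t),\qquad 0\le t\le2\pi/\omega,$$

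extended to an even function of period $4\pi/\omega$. It starts at rest at the origin and satisfies $\|\gamma\|\le7\omega^{-2}$. Its acceleration $\ddot\gamma$ has norm one and is $\omega$-Lipschitz. Every input of the controller will satisfy

$$\|u(t)-\ddot\gamma(t)\|\le\tfrac14,\tag{2}$$

and is therefore admissible.

### 4.2 Alert schedules

A *schedule* $J=(J_1,\dots,J_M)$ consists of closed, possibly empty sets $J_i\subseteq[0,\infty)$. The set $J_i$ holds the times at which human $i$ still needs attention. Define

$$\tau_i^J(t)=\max\{\tau_i(t),\ \operatorname{dist}(t,J_i)\},$$

which is infinite if $J_i$ is empty. The schedule is *calm* at $t$ if, for every $k$, the $k$-th smallest of the numbers $\tau_i^J(t)$ is at least $4k$.

### 4.3 Maneuvers

A *maneuver* consists of a start time $t_0$, a schedule, an offset $z$ and a time constant $\theta(t)>0$. The offset is a $C^1$ function on $[0,\infty)$ with $z(0)=\dot z(0)=0$ whose derivative is $\frac18$-Lipschitz. The *plan* of the maneuver is

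$$P(t)=p(t_0)+(t-t_0)\dot p(t_0)+\int_{t_0}^t(t-s)\ddot\gamma(s)\,ds+z(t-t_0).$$

With the tracking error $y=p-P$, its command is

$$u=\ddot P+\operatorname{sat}(F),\qquad F=-\frac{y+\theta\dot y}{\theta^2}-\frac{(1+\dot\theta)\dot y}{\theta},\tag{3}$$

where $\operatorname{sat}$ is the projection onto the ball of radius $1/8$. This command satisfies (2). The next lemma chooses an offset that avoids most humans on all time scales simultaneously.

**Lemma 3 (Thinning).** *Assume (2), and let $J$ be calm at $t_0-1$. From $t_0$, $J$ and the state at $t_0$ one can choose an offset $z$ and a schedule $J'$ with $J_i'\subseteq J_i\cap[t_0,\infty)$ such that the following hold.*

1. *For every $r\ge0$, at most $r/K$ of the sets $J_i'$ meet $[t_0,t_0+r]$.*
2. *For all admissible human inputs, $\|x_i(t)\|\ge D$ at every $t\ge t_0$ with $t\in J_i\setminus J_i'$ and*

$$\|p(t)-P(t)\|\le\eta\max\{1,t-t_0\}^2.\tag{4}$$

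### 4.4 The stack

At time $0$ the stack holds only the *root* maneuver, with $t_0=0$, $z=0$, $\theta\equiv\Lambda M$ and $J_i=[0,\infty)$ for all $i$. At each integer time $n\ge1$ the controller updates the stack as follows.

- If some schedule on the stack is calm at $n$, it takes the one closest to the root and deletes all maneuvers above it.
- Otherwise it applies Lemma 3 to the top schedule with $t_0=n$. It pushes a maneuver with the resulting offset and schedule and with

$$\theta(t)=\Lambda\min\big\{M,\ 2\max\{1,t-t_0\}/K\big\}.\tag{5}$$

On $[n,n+1]$ the robot applies the command (3) of the top maneuver, and all other maneuvers on the stack are *interrupted*. Equation (3) does not involve the humans, so the input for the period is determined at time $n$.

Only one maneuver acts at a time. The required acceleration therefore does not grow with the depth of the stack, and hence does not grow with $M$.

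## 5 Conflicts and Clearance

Statements in this section use physical units. Complete proofs are in Appendix A. We first show that a controller of the usual pairwise form cannot answer our question.

**Proposition 4 (Two humans defeat pairwise barriers).** *Let $S\subseteq\mathbb R^{2d}$ be nonempty and closed, with $S=-S$. Suppose that, for two humans with any relative states $(x_i,\dot x_i)\in S$ and any constant admissible accelerations, some input of the robot keeps both relative states in $S$ for a positive time. Then $S=\mathbb R^{2d}$.*

The safe set of a braking barrier has this symmetry for every capability and keep-out distance. So does that of any barrier that depends only on $\|x_i\|$, $\|\dot x_i\|$ and $x_i^\top\dot x_i$. Tuning such barriers cannot remove their conflicts. Condition (6) below instead couples the humans through their ranks.

**Theorem 5 (Quadratic clearance suffices).** *There are absolute constants $s_0$ and $C_0$ with the following property. Let $\bar a\ge s_0\bar a_h$, let the robot start at rest at the origin, and suppose that*

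$$\tau_{(k)}(0)\ge4k\sqrt{s_0D/\bar a}\qquad\text{for }k=1,\dots,M.\tag{6}$$

*Then the strategy of Section 4 is safe and keeps $\|p(t)\|\le C_0DM^2$ for all $t\ge0$. In particular, $R(M)\le C_0DM^2$.*

*Proof sketch.* Under (2), each human passes the robot a bounded number of times per arch. Hence $m$ humans cause a total interruption of only $O(m)$ per arch, whichever maneuvers are used. By Lemma 3, a maneuver of age $r$ has been interrupted for a time $O(r/K)$. Feedback makes the tracking error quadratic in this time, of order $r^2/K^2$. Since $1/K$ is proportional to $\eta$, this error is below the tolerance $\eta r^2$ of (4) for small $\eta$. $\square$

For humans at rest, (6) asks the $k$-th nearest one to be at distance at least $8s_0Dk^2$. A change of frame extends the theorem to moving references and to heterogeneous teams.

**Corollary 6 (Teams).** *Let robot $j$ have acceleration bound $\bar a_j$ and keep-out $D_j$ from humans. Let it start with the position and velocity of a known reference $r_j$ with $\|\ddot r_j\|\le b$. Suppose that $\bar a_j-b\ge s_0(\bar a_h+b)$ and that (6) holds for each robot, with $\bar a_j-b$ and $D_j$ in place of $\bar a$ and $D$ in (1) and (6). Then, without communication, each robot keeps its distance from all humans and stays within $C_0D_jM^2$ of its reference. Robot–robot and zone constraints also hold if the references satisfy them with these margins.*

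The next theorem shows that the exponent cannot be lowered by a better controller, a stronger robot or a higher dimension.

**Theorem 7 (Nearly quadratic clearance is necessary).** *Fix $d$ and $\bar a/\bar a_h$, and let $\kappa=32400\,(\bar a/\bar a_h)^2$. There are $c>0$ and $M_0$, depending only on $d$ and $\bar a/\bar a_h$, such that the following hold for $M\ge M_0$ and*

$$\ell=c\,D\,M^2(\log M)^{-\kappa}.$$

1. *There is a placement of $M$ humans at rest, all at distance at least $\ell$ from the origin, from which they force a violation against a robot that starts at rest at the origin and may move anywhere.*
2. *From any initial states, $M$ humans force a violation against a robot that keeps $\|p(t)\|\le\ell$ for all $t$.*

*In both cases the humans use only samples of past positions of the robot.*

*Proof sketch.* Among $T$ consecutive target times there is one at which quadratic extrapolation predicts the robot well on all but a bounded number of dyadic scales. Each human is assigned a target time, a list of exceptional scales and coarse guesses of the errors on those scales. There are $T(\log T)^{O(1)}$ such assignments. The human with the correct one reaches the robot with small corrections, and the construction covers a ball of radius of order $T^2$. $\square$

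Part 1 also limits filters that ignore people outside a sensing radius. No fixed radius guarantees that a state with nobody inside it is safe for every $M$.

**Corollary 8 (Quadratic law).** *For every fixed $d\ge2$ and every fixed finite ratio $\bar a/\bar a_h\ge s_0$,*

$$\lim_{M\to\infty}\frac{\log\big(R(M)/D\big)}{\log M}=2.$$

This follows directly from Theorems 5 and 7. The hypothesis on the ratio cannot be weakened to $\bar a>\bar a_h$.

**Proposition 9 (Small advantages).** *Let $d=2$, $\bar a_h=(1-\varepsilon)\bar a$ with $0<\varepsilon\le1/24$, and $M\ge49$. Then*

$$R(M)\ge\frac D3\Big(\frac M{98}\Big)^{\log_2(1/(12\varepsilon))}.$$

The exponent exceeds $2$ for $\varepsilon<1/48$ and tends to infinity as $\varepsilon\to0$.

## 6 Conclusion

Against $M$ humans with bounded accelerations, a sufficiently agile robot needs a clearance of $DM^{2+o(1)}$ in every fixed dimension $d\ge2$. Symmetric pairwise barriers fail already for two humans, while a condition on ranked headways certifies safety for any number.

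The results are asymptotic and worst-case. Our value of $s_0$ is far beyond physical robots, so Theorem 5 identifies the exponent and does not provide a deployable filter. Both bounds use speeds that grow with $M$, and speed limits define a different problem. We do not determine the logarithmic factor between Theorems 5 and 7, or the smallest ratio at which the exponent equals two.

## Appendix A. Proofs

Sections A.2–A.5 use the units of Section 4.1. We write $|E|$ for the Lebesgue measure of a set of times.

A human can be steered from any state to any other with piecewise constant admissible inputs. It brakes to rest, moves from rest to rest, and accelerates to the final velocity. By waiting at rest, it can also arrive at any sufficiently late prescribed time.

### A.1 Pairwise barriers

**Proof of Proposition 4.** Fix $w$ with $\|w\|\le\bar a_h$, and let $\Phi_t$ be the flow of $\ddot x=-w$ on $\mathbb R^{2d}$. Let $\chi\in S$. Start the two humans in the relative states $\chi$ and $-\chi$, with accelerations $w$ and $-w$. At time $t$ their relative states are $\Phi_t\chi+e(t)$ and $-\Phi_t\chi+e(t)$. Here $e(t)$ is the response to the input of the robot, and $\|e(t)\|\le2\bar at$ for $t\le1$. By the hypothesis and $S=-S$, some input gives $\Phi_t\chi\pm e(t)\in S$ for all small $t$.

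Now let $\psi\in\mathbb R^{2d}$, and let $\chi$ be a nearest point of $S$. Averaging the squared distances from $\Phi_t\psi$ to the two points $\Phi_t\chi\pm e(t)$ gives, for small $t$,

$$\operatorname{dist}^2(\Phi_t\psi,S)\le\|\Phi_t\psi-\Phi_t\chi\|^2+\|e(t)\|^2\le(1+t)^2\operatorname{dist}^2(\psi,S)+4\bar a^2t^2.$$

Hence the continuous function $g(t)=\operatorname{dist}^2(\Phi_t\psi,S)$ has upper right Dini derivative at most $2g(t)$ at every $t$. If $g(0)=0$, then $g$ vanishes for all $t\ge0$. So $S$ is forward invariant under $\Phi_t$ for every admissible $w$. Compositions of these flows connect any two states, and $S$ is nonempty, so $S=\mathbb R^{2d}$. $\square$

### A.2 Headways and crowded times

In this subsection the robot applies any input that satisfies (2), and the humans apply any admissible inputs. Then $\|\ddot x_i-\ddot\gamma\|\le1/3$ and $\|\ddot x_i\|\le2$. Divide $[0,\infty)$ into consecutive closed *blocks* of length $1/(6\omega)$.

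**Lemma 10.** *For every human $i$ the following hold.*

1. *$\|x_i\|\ge\tau_i^2$, and $\tau_i$ is $1$-Lipschitz. So is $\tau_i^J$ whenever $J_i\neq\emptyset$.*
2. *For each block there are at most two times, called anchors of $i$, such that every $t$ in the block is within $4\tau_i(t)$ of one of them.*

*Proof. Part 1.* Taking $s=0$ in (1) gives the first claim. Let $s$ attain $\tau=\tau_i(t)$. For $h$ of either sign,

$$x_i(t+h)+(s-h)\dot x_i(t+h)=x_i(t)+s\dot x_i(t)+\int_0^h(s-r)\ddot x_i(t+r)\,dr.$$

The right-hand side has norm at most $\tau^2+2\tau|h|+h^2=(\tau+|h|)^2$. Also $|s-h|\le\tau+|h|$. Hence $\tau_i(t+h)\le\tau+|h|$. Finally, $\tau_i^J$ is a maximum of two $1$-Lipschitz functions.

*Part 2.* Let $e$ be the value of $\ddot\gamma$ at the start of the block, and let $f=e^\top x_i$ on the block. There

$$2\ge\ddot f\ge1-\tfrac16-\tfrac13=\tfrac12.$$

Extend $f$ to a $C^1$ function on $\mathbb R$ with $\ddot f=1$ outside the block. Let $Z$ be the set of its zeros, or the set containing only its minimizer if it has no zero. Then $Z$ has at most two points, and

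$$|f(t)|\ge\tfrac14\operatorname{dist}(t,Z)^2\qquad\text{for all }t\in\mathbb R.$$

Between two zeros $r_1<r_2$ this follows from $f(t)\le-\frac14(t-r_1)(r_2-t)$. Elsewhere it follows from Taylor's formula at the nearest point of $Z$, where the constant and linear terms are nonnegative.

For $t$ in the block, let $s$ attain $\tau=\tau_i(t)$. Then $|f(t+s)|\le|f(t)+s\dot f(t)|+s^2\le2\tau^2$. Hence $\operatorname{dist}(t,Z)\le(1+\sqrt8)\tau\le4\tau$. Take as anchors the projections of $Z$ onto the block, which are no farther from $t$. $\square$

Call a time $t$ *crowded* for a set $H$ of humans if, for some $k\ge1$, at least $k$ humans of $H$ have $\tau_i(t)<5k$.

**Lemma 11 (Crowded times are rare).** *Let $H$ consist of $m$ humans. In any interval $I\subseteq[0,\infty)$ of length at most $1/\omega$, the times crowded for $H$ have measure at most $\Lambda m/100$.*

*Proof.* Count the anchors of different humans separately. If $t\in I$ is crowded with index $k\le m$, Lemma 10 shows that $(t-20k,t+20k)$ contains at least $k$ anchors of humans in $H$.

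All these anchors lie within $20m\le20/\omega$ of $I$. They therefore lie in an interval of length at most $41/\omega$, which meets at most $248$ blocks. So there are at most $496m$ of them.

The crowded set is relatively open and hence measurable. Any compact subset of its intersection with $I$ is covered by finitely many of the intervals $(t-20k,t+20k)$. Choosing greedily by decreasing length gives a disjoint subfamily whose threefold dilates still cover it. Each chosen interval is at most $40$ times as long as the number of anchors it contains. The measure is thus at most $3\cdot40\cdot496\,m\le\Lambda m/100$. $\square$

### A.3 Thinning

We use the local lemma in the following form (Alon and Spencer, 2016, Corollary 5.1.2). Suppose that each of finitely many events has probability at most $\rho$ and is mutually independent of all but at most $\nu$ of the others. If $\mathrm e\rho(\nu+1)\le1$, then with positive probability none of them occurs.

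**Proof of Lemma 3.** Shift time so that $t_0=0$, and shift $\gamma$ accordingly. By calmness at time $-1$ and Lemma 10, the $k$-th smallest $\tau_i^J(0)$ is at least $4k-1\ge3k$.

For $j\ge0$ let $W_j=[2^j,2^{j+1}]$. Call human $i$ *relevant* for $W_j$ if $\tau_i^J(0)\le3\cdot2^j$. At most $2^j$ humans are relevant for $W_j$. Let

$$g_i(t)=x_i(0)+t\dot x_i(0)+\int_0^t(t-s)\ddot\gamma(s)\,ds.$$

Given an offset $z$, say that $i$ *survives* in $W_j$ if it is relevant for $W_j$ and

$$\min_{t\in W_j}\|g_i(t)+z(t)\|\le7\eta\,4^j.$$

Let $J_i'$ be the intersection of $J_i$ with the union of the windows in which $i$ survives. This set is closed.

*Part 2 holds for every offset.* Suppose that $t\ge0$, $t\in J_i$, (4) holds and $\|x_i(t)\|<D=\eta$. Then $\tau_i^J(t)=\tau_i(t)<1$, so $\tau_i^J(0)<1+t$. Since $\tau_i^J(0)\ge3$, we have $t>1$. So $t$ lies in some $W_j$, and $i$ is relevant for $W_j$.

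The human deviates from its initial straight-line motion by at most $\eta t^2/2$. Therefore

$$\|g_i(t)+z(t)\|\le\|x_i(t)\|+\|p(t)-P(t)\|+\tfrac12\eta t^2\le\eta+\tfrac32\eta t^2\le7\eta\,4^j.$$

Thus $i$ survives in $W_j$, and $t\in J_i'$.

*A random offset.* Fix a piecewise quadratic $C^1$ function $\varphi$ that vanishes outside $(1/2,4)$, equals $1$ on $[1,2]$ and has $|\ddot\varphi|\le16$. Let $\xi_0,\xi_1,\dots$ be independent and uniform in the disk of radius $r_0=1/400$ about the origin of a fixed coordinate plane. Put

$$z(t)=\sum_{j\ge0}4^j\varphi(2^{-j}t)\,\xi_j.$$

At most three indices satisfy $2^{-j}t\in(1/2,4)$. Hence $\|\ddot z\|\le48r_0\le1/8$, and $z$ is an offset. On $W_j$ it depends only on $\xi_{j-1}$, $\xi_j$ and $\xi_{j+1}$.

*The probability of survival.* Fix $i$ and $j$, and condition on all variables except $\xi_j$. For $\sigma\in[1,2]$, the projection of $4^{-j}(g_i+z)(2^j\sigma)$ onto the plane equals $\Gamma(\sigma)+\xi_j$. Here $\Gamma$ does not depend on $\xi_j$, and $\|\Gamma''\|\le2$. Survival requires $-\xi_j$ to be within $7\eta$ of a point of $\Gamma$, and such a point has norm at most $2$.

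If $\Gamma$ has points of norm at most $2$, consider the arc from the first to the last of them. Its chord has length at most $4$. Its parameter interval has length at most $1$, and $\Gamma'$ differs there from its mean by at most $2$. So the arc has length at most $6$. Its $7\eta$-neighborhood is covered by at most $6/(7\eta)+1\le1/\eta$ disks of radius $14\eta$. Hence $i$ survives in $W_j$ with probability at most $196\eta/r_0^2$.

*All scales at once.* Let $\mathcal B_j$ be the event that more than $16\cdot196\,\eta\,2^j/r_0^2$ humans survive in $W_j$. By Markov's inequality it has probability at most $1/16$. It is mutually independent of the events $\mathcal B_l$ with $|l-j|\ge3$. It is empty for large $j$, because there are only $M$ humans. Since $5\mathrm e/16<1$, the local lemma gives an offset for which no $\mathcal B_j$ occurs. For this offset, the number of sets $J_i'$ that meet $[0,r]$ is at most

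$$\sum_{j:\,2^j\le r}\frac{3136\,\eta\,2^j}{r_0^2}\le\frac{6272\,\eta}{r_0^2}\,r\le\frac rK.$$

This proves part 1. $\square$

### A.4 Tracking under interruptions

**Lemma 12.** *Let $\theta>0$ be nondecreasing and $1$-Lipschitz on $[t_0,T]$, and let $E\subseteq[t_0,T]$ be measurable. Let $y$ have an absolutely continuous derivative, with $y(t_0)=\dot y(t_0)=0$. Suppose that, almost everywhere, $\ddot y=\operatorname{sat}(F)$ outside $E$ and $\|\ddot y\|\le1/2$ on $E$, with $F$ as in (3). Suppose also that*

$$|E\cap I|\le\theta(t)/100\quad\text{for all }t\le T\text{ and all intervals }I\subseteq[t_0,t]\text{ with }|I|\le\theta(t).\tag{7}$$

*Then $\|y\|\le\theta^2/40$ on $[t_0,T]$.*

*Proof.* Let $\zeta=y+\theta\dot y$. By the definition of $F$,

$$\dot y=\frac{\zeta-y}{\theta},\qquad\dot\zeta=-\frac\zeta\theta+\theta(\ddot y-F).$$

Suppose that $\|\zeta\|\le\theta^2/40$ on $[t_0,t]$. The first equation expresses $y$ as an integral of earlier values of $\zeta$ against a nonnegative kernel of mass at most one. Since $\theta$ is nondecreasing, on $[t_0,t]$ we get

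$$\|y\|\le\theta^2/40,\qquad\|\dot y\|\le\theta/20,\qquad\|F\|\le\tfrac1{40}+\tfrac2{20}=\tfrac18.$$

Hence $\ddot y-F$ vanishes outside $E$ and has norm at most $1$ on $E$. Integrate the second equation, cut $[t_0,t]$ backward from $t$ into intervals of length $\theta(t)$, the last possibly shorter, and apply (7). This gives

$$\|\zeta(t)\|\le\theta(t)\int_{E\cap[t_0,t]}\mathrm e^{-(t-s)/\theta(t)}\,ds\le\frac{\theta(t)^2}{100}\sum_{j\ge0}\mathrm e^{-j}\le\frac{\theta(t)^2}{50}.$$

So there is no first time at which $\|\zeta\|$ reaches $\theta^2/40$. The supposition therefore holds on $[t_0,T]$, and with it the bound on $y$. $\square$

### A.5 Safety and confinement

**Proof of Theorem 5.** In the units of Section 4.1, condition (6) says that the root schedule is calm at time $0$. Every command satisfies (2), so Lemmas 10 and 11 apply to the closed loop.

*The controller is well defined.* We claim that, after the update at an integer $n$, the top schedule is calm at $n$ and no other schedule on the stack is. This holds at $n=0$, and it holds by construction whenever the update finds a calm schedule.

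Otherwise, the old top schedule was calm at $n-1$ by induction, so Lemma 3 applies to it. By part 1 of that lemma, at most $4k/K<k$ humans have $\tau_i^{J'}(n)<4k$. The new schedule is therefore calm at $n$, which proves the claim.

*Interruptions are rare.* Fix a maneuver with start time $t_0$, schedule $J$ and time constant $\theta$. Let $E$ be the union of the periods in which it is interrupted, and let $t$ be a time in its lifetime. For the root, let $H(t)$ contain all humans. For any other maneuver, let

$$H(t)=\{i:\ J_i\cap[t_0,\,t_0+2(t-t_0)]\ne\emptyset\}.$$

By part 1 of Lemma 3 and (5), $H(t)$ has at most $\theta(t)/\Lambda$ members. The same bound holds for the root.

Let $[n,n+1]$ be an interrupted period with $n\le t$. By the claim, $J$ is not calm at $n$. So for some $k$ there are $k$ humans with $\tau_i^J(n)<4k$.

These humans belong to $H(t)$. For the root this is immediate. For another maneuver, their sets $J_i$ meet $[t_0,n+4k]$, so $k\le(n-t_0+4k)/K$. Since $K\ge8$, this gives $4k\le n-t_0$, and hence $n+4k\le t_0+2(t-t_0)$.

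On $[n,n+1]$ these humans have $\tau_i<4k+1\le5k$. Thus every time in $E\cap[t_0,t]$ is crowded for $H(t)$. Since $\theta(t)\le\Lambda M=1/\omega$, Lemma 11 gives (7).

*Every plan is tracked.* On $E$ the error $y=p-P$ satisfies $\|\ddot y\|\le\frac14+\frac18\le\frac12$. The function $\theta$ is nondecreasing, and it is $1$-Lipschitz because $2\Lambda\le K$. Lemma 12 gives $\|y\|\le\theta^2/40$ throughout the lifetime of the maneuver. For a maneuver other than the root, (5) then yields

$$\|y(t)\|\le(\Lambda/K)^2\max\{1,t-t_0\}^2=\eta\max\{1,t-t_0\}^2,$$

which is (4).

*Safety.* Fix a human $i$ and a time $t\in[n,n+1]$. Let $J^0,\dots,J^m$ be the schedules on the stack in this period, from the root to the top. Then $[0,\infty)=J_i^0\supseteq\dots\supseteq J_i^m$.

If $t\in J_i^m$, calmness at $n$ gives $\tau_i(t)=\tau_i^{J^m}(t)\ge3$, so $\|x_i(t)\|\ge9>D$. Otherwise $t\in J_i^{l-1}\setminus J_i^l$ for some $l\ge1$. Maneuver $l$ was obtained from $J^{l-1}$ by Lemma 3 and satisfies (4), so $\|x_i(t)\|\ge D$.

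*Confinement.* The root is never deleted, and its plan is $\gamma$. Hence

$$\|p\|\le7\omega^{-2}+(\Lambda M)^2/40\le8\Lambda^2M^2.$$

In physical units this is $C_0DM^2$ with $C_0=4\Lambda^2s_0$. Since $C_0\ge8s_0$, humans at rest at distance at least $C_0DM^2$ satisfy (6). Hence $R(M)\le C_0DM^2$. $\square$

**Proof of Corollary 6.** Subtract $r_j$ from all positions. Relative states are unchanged, and robot $j$ starts at rest at the origin. It can produce every acceleration of norm at most $\bar a_j-b$, while the accelerations of the humans have norm at most $\bar a_h+b$. Theorem 5 applies in this frame. The last claim follows from the triangle inequality. $\square$

### A.6 The lower bound

Choose units with $\bar a=D=1$, so that $\bar a_h\le1$. Let $T=2^n$ with $n\ge1$, and call the integers $3T+1,\dots,4T$ *target times*. For a target time $t$, an index $0\le k<n$ and $h=2^k$, define the quadratic extrapolation and its normalized error by

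$$Y_k(t)=3p(t-h)-3p(t-2h)+p(t-3h),\qquad e_k(t)=4^{-k}\big(p(t)-Y_k(t)\big).$$

The vector $p(t)-Y_k(t)$ is a difference of two second differences of step $h$. Each has norm at most $h^2$, so $\|e_k(t)\|\le2$.

**Lemma 13 (A predictable time).** *For every trajectory with $\|\ddot p\|\le1$, some target time $t$ satisfies $\sum_{k<n}\|e_k(t)\|^2\le72$.*

*Proof.* Let $\sigma(j)=p(j)-2p(j-1)+p(j-2)$ for $2\le j\le4T$, and $\sigma(j)=0$ for all other integers. Then $\sum_j\|\sigma(j)\|^2\le4T$. With the backward shift $\mathsf S$, at every target time

$$e_k=h^{-2}(1-\mathsf S^h)(1+\mathsf S+\dots+\mathsf S^{h-1})^2\sigma.$$

For $0<|\xi|\le\pi$, the Fourier multiplier of this operator has modulus

$$m_k(\xi)=\frac{|1-\mathrm e^{\mathrm ih\xi}|^3}{h^2\,|1-\mathrm e^{\mathrm i\xi}|^2}\le\min\Big\{h|\xi|,\ \frac{20}{(h\xi)^2}\Big\}.$$

The first bound uses $|1-\mathrm e^{\mathrm ih\xi}|\le h|1-\mathrm e^{\mathrm i\xi}|\le h|\xi|$. The second uses $|1-\mathrm e^{\mathrm i\xi}|\ge2|\xi|/\pi$. Summing the geometric series for $h|\xi|\le3$ and for $h|\xi|>3$ gives

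$$\sum_km_k(\xi)^2\le9\cdot\tfrac43+\tfrac{400}{81}\cdot\tfrac{16}{15}\le18.$$

By Parseval's identity, the sum of $\|e_k(t)\|^2$ over all $k$ and all $T$ target times is at most $72T$. The lemma follows by averaging. $\square$

**Proof of Theorem 7.** We construct humans that force a violation on every trajectory with

$$\|p(t)\|\le8T^2\qquad\text{for }0\le t\le4T.\tag{8}$$

*Labels.* Let $\delta=\bar a_h/15$ and $B=\lfloor72/\delta^2\rfloor$, so that $2B\le\kappa$. Let $G$ be a finite set that comes within $\delta$ of every point of norm at most $2$. Let $G'$ be a finite subset of the shell $\{\delta/2\le\|x\|\le8\}$ that comes within $\delta/2$ of every point of the shell. Then $G'$ comes within $\delta$ of every point of norm at most $8$.

A *label* consists of a target time $t$, a point $g_n\in G'$ and points $g_0,\dots,g_{n-1}\in G\cup\{0\}$ of which at most $B$ are nonzero. The number of labels is at most

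$$T\cdot\#G'\cdot(n\,\#G+1)^B\le C\,2^nn^B,$$

where $C\ge1$ depends only on $d$ and $\delta$. We use one human per label.

*Motion.* A human defines the aim points

$$Z_n=4^ng_n,\qquad Z_k=Y_k(t)+4^kg_k\quad(0\le k<n).$$

It starts at rest at $Z_n$, at distance at least $\delta T^2/2$ from the origin. For $k=n-1,\dots,0$, during $[t-2^k,\,t-2^{k-1}]$ it applies the constant acceleration

$$w=\tfrac83\,4^{-k}(Z_k-Z_{k+1})$$

if this is admissible. In all other cases and at all other times it coasts. The points $Z_k$ and $Z_{k+1}$ depend only on positions of the robot at integer times up to $t-2^k$, so the rule is causal.

*One label is correct.* Take the target time $t$ of Lemma 13. At most $B$ indices have $\|e_k(t)\|>\delta$. For these, choose $g_k\in G$ within $\delta$ of $e_k(t)$, and for the others choose $g_k=0$. By (8) we can choose $g_n\in G'$ within $\delta$ of $4^{-n}p(t)$. The human with this label satisfies

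$$\|Z_k-p(t)\|\le\delta\,4^k\qquad\text{for }0\le k\le n.$$

Each of its accelerations therefore has norm at most $\frac83\cdot5\delta\le\bar a_h$ and is applied.

Its predicted position $q(s)+(t-s)\dot q(s)$ has derivative $(t-s)w(s)$. Since $\int_{2^{k-1}}^{2^k}r\,dr=\frac38\,4^k$, phase $k$ moves this point from $Z_{k+1}$ to $Z_k$. Hence $q(t)=Z_0$, and $\|p(t)-q(t)\|\le\delta<D$.

*Counting.* For large $M$, take the largest $n$ with $C2^nn^B\le M$. Then $n\le\log_2M$ and $2T>M/\big(C(n+1)^B\big)$. Consequently

$$\delta T^2/2\ge cM^2(\log M)^{-\kappa}=\ell$$

for a suitable $c>0$. Surplus humans stand still at distance at least $\ell$.

In part 1, $\|p(t)\|\le t^2/2$, which gives (8). In part 2, the humans first move to their starting points and then restart the clock, and (8) holds because $\ell\le8T^2$. $\square$

### A.7 Small advantages

**Proof of Proposition 9.** Let $\bar a=1$, $m=\lfloor\log_2(M/49)\rfloor$ and $L=\frac D3(12\varepsilon)^{-m}$. Since $2^m\ge M/98$, it suffices to show that $49\cdot2^m$ humans, from any initial states, force a violation against any strategy that keeps $\|p\|\le L$. Such a robot has speed at most $2\sqrt L$, since otherwise it cannot stop inside the ball. Its input for the current sampling period is determined by the past, so we may use that input when constructing the inputs of the humans.

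*Reduction to a line.* Fix a large speed $V$ and then a sufficiently late time $t^\star$. At time $t^\star-\sqrt{2L}$, every human has velocity $(V,0)$ and first coordinate $-V\sqrt{2L}$. The second coordinates are the $49$ multiples of $L/8$ in $[-3L,3L]$, with $2^m$ humans at each. From then on the humans accelerate only in the second coordinate.

Let $Y=p^{(2)}+(t^\star-t)\dot p^{(2)}$ be the predicted second coordinate of the robot at $t^\star$, and define $X$ in the same way for each human. Use the decreasing clock $r=(t^\star-t)^2/2$, which runs from $L$ to $0$. On this clock $Y$ has speed at most $1$, and each $X$ can be steered at any speed up to $1-\varepsilon$. Initially $|Y|\le|p^{(2)}(t^\star)|+L\le2L$.

*Brackets.* A *bracket of weight $N$ at clock $r$* consists of two groups of $N$ humans, at points $X_-$ and $X_+$ with

$$X_-\le Y-2\varepsilon r,\qquad Y+2\varepsilon r\le X_+,\qquad X_+-X_-\le r/2.$$

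The initial placement contains a bracket of weight $2^m$ at clock $L$, because $4\varepsilon L+L/4\le L/2$.

A bracket of even weight $N$ at clock $r$ yields one of weight $N/2$ at clock $r'=12\varepsilon r\le r/2$. To see this, keep the value $r$ fixed and consider the two moving targets $Y\pm2\varepsilon r$. Assign half of each group to each target. The two halves assigned to a target start on opposite sides of it and move toward each other at full speed. They would meet by clock $r/2$, so by continuity one of them reaches the target by then.

From that moment, this half moves with $1-\varepsilon$ times the velocity of $Y$, and so stays within $\varepsilon r$ of its target. At clock $r'$ the two successful halves are on opposite sides of $Y$, at distances between $\varepsilon r\ge2\varepsilon r'$ and $3\varepsilon r=r'/4$. They form the new bracket.

*The violation.* After $m$ stages the clock is $(12\varepsilon)^mL=D/3$, and some human has $|X-Y|\le D/6$. This human coasts from then on. At $t^\star$ its second coordinate is within $D/6+D/3=D/2$ of that of the robot.

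Its first coordinate is $V(t-t^\star)$, which equals that of the robot at some time within $L/V$ of $t^\star$. The two second coordinates have speeds at most $\sqrt{2L}$ and $2\sqrt L$, independently of $V$. For large $V$, the distance at that time is less than $D$. $\square$
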